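\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trading Speed for Foresight in Online Multi-User D2D Trajectory Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies any number of commuters who use device-to-device (D2D) links according to a known schedule and must reach their destinations on time. They move in an obstacle-free plane. Their peers and destinations move by at most $u$ per slot, and only the current positions are revealed. We ask how fast the commuters must be in order to do as well as clairvoyant commuters of speed $v$. For the squared-distance cost and Manhattan mobility, the answer is exactly $v+2u$. At this speed a new predictive algorithm meets every deadline and has no offline regret, while at any lower speed no algorithm has a bounded competitive ratio. For Euclidean mobility the threshold lies between $v+2u$ and $(4/\pi)(v+2u)$.

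We also consider the length of the worst link, which governs the guaranteed data rate. For Euclidean mobility with $u=v$ and a speed-up factor $\sigma\ge4$, the optimal competitive ratio is shown to be $1+\Theta(1/\ln^2\sigma)$. None of the bounds depends on the horizon, the number of users, or the path length of the offline optimum.
\end{abstract}

\section{Introduction}
The quality of a direct link between two phones depends on the distance between their owners. Commuters with time to spare can therefore buy data rate with detours. Bedi, Rajawat and Coupechoux \cite{bedi} turned this observation into an optimization problem in which speed-limited users maximize a distance-based utility while reaching their destinations by a deadline. Since a peer may not wish to disclose where it is going, the trajectory has to be chosen online. It is then judged by its \emph{offline regret}, that is, its excess cost over the best speed-limited trajectory in hindsight.

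Two online methods are given in \cite{bedi} for one user and one peer. The first is model predictive control (MPC), which has no guarantee and can become infeasible. The second is online gradient descent on a regularized problem without the arrival constraint. Its regret is $\mathcal{O}(\sqrt{TS})$, where $T$ is the horizon and $S$ is the squared path length of the offline optimum. This bound is linear in $T$ whenever the optimum walks at a steady pace. The case of three or more users who interact during different parts of the commute is left open in \cite{bedi}, as is the extension to general concave utilities.

This paper treats the multi-user problem with hard deadlines and no assumption on path length. At equal speeds no competitive guarantee is possible for this problem, so we ask how much speed makes up for the missing foresight. Let the benchmark have speed $v$, and let the peers and destinations have speed at most $u$. We assume throughout that the link schedule is known, that current positions are observed before each move, and that there are no obstacles. The contributions are as follows.

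(a) For the squared-distance cost of \cite{bedi} and Manhattan mobility, there is a sharp transition at speed $v+2u$. At this speed the regret is at most zero on every instance. Below it the competitive ratio is unbounded. For Euclidean mobility the lower bound is the same, and every speed above $(4/\pi)(v+2u)$ suffices. The algorithm is a form of MPC that passes a Lagrange multiplier, rather than the current position, from one plan to the next.

(b) If the links and destinations are fixed and $u\le v$, the same cost has no regret at speed $v$ under Manhattan mobility, and at every speed above $4v/\pi$ under Euclidean mobility.

(c) For the worst-link distance with Euclidean mobility and $u=v$, no finite speed matches the offline optimum. A ratio of $1+\epsilon$ needs, and can be obtained with, a speed-up of $\exp(\Theta(1/\sqrt{\epsilon}))$ as $\epsilon\to0$.

\subsection{Related work and contributions}
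The offline benchmark for temporally coupled problems was studied in \cite{chen}. The analysis of \cite{bedi} was extended to inexact gradients and time-varying constraints in \cite{nutalapati}, again with bounds that need a sublinear squared path length. Online optimization with ramp constraints \cite{badiei} and constrained MPC \cite{lin} have been analyzed when the costs can be previewed. The regret bounds there are linear in $T$ for a fixed window. Here the peers cannot be previewed at all.

Comparing an online algorithm with a slower benchmark is an idea from scheduling \cite{kp}, where it has also been combined with duality \cite{agk}. The closest result for trajectories concerns the mobile server problem \cite{feldkord}. There, a single server in the plane pays for distance and for movement. It is $\mathcal{O}(\delta^{-3/2})$-competitive with speed-up $1+\delta$ when the number of requests per round is fixed, and $\mathcal{O}(1)$-competitive when it follows one client no faster than itself. Coupled users, deadlines and ratio one are not covered.

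In mobile facility location, one facility follows moving clients. The exact Euclidean center can move arbitrarily fast, and a $(1+\epsilon)$-approximation needs speed of order $\epsilon^{-1/2}$ \cite{bereg}. Contribution (c) shows that the price is exponentially higher for a network, even against a speed-limited benchmark.

Several tools are borrowed. Averaging one-dimensional solutions over directions, with its constant $4/\pi$, is the device behind the Steiner centre and the projection median \cite{dk1,dk2}. Lemma~\ref{lem:clamp} is a standard lattice argument in the spirit of \cite{topkis,ct}. Chains of gadgets that amplify a small displacement appear in the study of vector-valued Lipschitz extensions \cite{ss}. Spirals and an inverse squared logarithm appear in a different extension problem in \cite{mmmr}. To our knowledge, Algorithm~\ref{alg}, the threshold $v+2u$, and the trade-off in (c) are new.

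\textbf{Notations:} Bold symbols denote vectors, and $\one$ is the all-ones vector. The coordinatewise maximum and minimum are written $\vee$ and $\wedge$.

\section{Generic problem formulation}
Time is divided into slots $t=0,\dots,T$. There is a finite set $\cC$ of \emph{controlled} users, who plan jointly, and a finite set $\cE$ of \emph{exogenous} users, such as private peers and hot spots. User $j\in\cE$ follows a path $\y_j(t)\in\mathbb{R}^2$. User $i\in\cC$ has an origin $\s_i$, a possibly moving destination $\bd_i(t)$, and a deadline $T_i\in\{1,\dots,T\}$ that includes the excess delay it accepts. Speed is measured in a mobility norm $\norm{\cdot}$, either the Manhattan norm $\norm{\cdot}_1$ or the Euclidean norm $\norm{\cdot}_2$.

The \emph{schedule} gives a weight $w_{ij}(t)\ge0$ to every pair of users in every slot. Zero weight means that there is no link, so links may start, stop and be handed over in any pattern. With the utility $U(x)=-x^2$ of \cite{bedi}, the offline problem is
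\begin{subequations}\label{main}
\begin{align}
\min\ \ &J(\x):=\sum_{t=0}^T\sum_{\{i,j\}}w_{ij}(t)\norm{\x_i(t)-\x_j(t)}_2^2\\
\text{s.t.}\ \ &\x_i(0)=\s_i,\quad \x_i(T_i)=\bd_i(T_i),\quad i\in\cC,\label{ends}\\
&\x_j(t)=\y_j(t),\quad j\in\cE,\label{exo}\\
&\norm{\x_i(t)-\x_i(t-1)}\le v,\quad i\in\cC.\label{speed}
\end{align}
\end{subequations}
Its optimal value is denoted by $J^\star$. We fix $u,v>0$ and make the following assumptions.
\begin{itemize}
\item[(\textbf{A1})] \textbf{Bounded drift:} Each $\y_j$ and each $\bd_i$ moves by at most $u$ per slot in the mobility norm.
\item[(\textbf{A2})] \textbf{Feasibility:} $\norm{\s_i-\bd_i(T_i)}\le vT_i$ for all $i\in\cC$.
\item[(\textbf{A3})] \textbf{Information:} The schedule, origins, deadlines, $u$ and $v$ are known in advance. The points $\y_j(t)$ and $\bd_i(t)$ are revealed just before the positions $\x_i(t)$ are chosen.
\end{itemize}
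An \emph{online algorithm of speed $\sigma$} uses only this information and always satisfies \eqref{ends}--\eqref{speed} with $\sigma$ in place of $v$. Its offline regret is
\begin{align}
\textbf{Reg}:=J(\x)-J^\star .
\end{align}

The timing in (\textbf{A3}) is that of \cite{feldkord}, whereas the algorithms in \cite{bedi} act on positions that are one slot old. It is needed for an exact result, since no user can coincide with a peer whose position it has not seen. Advance notice of the links is also needed: no bounded speed can serve a link that is announced at the last moment and leads to one of two distant hot spots.

\section{Offline approaches}
Problem \eqref{main} is convex. The usual way to use it online, adopted in \cite{bedi}, is to freeze the peers where they are and solve it again in each slot, starting from the current position. A small change in the data can then make the new plan much more costly, or infeasible.

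In one dimension, however, the minimizers of such problems move no more than the data do, as long as the problem stays feasible. Consider a function on $\mathbb{R}^n$ of the form
\begin{align}\label{F}
F(\bxi)=\ip{\mathbf{c}}{\bxi}+\sum_{a,b}\phi_{ab}(\xi_a-\xi_b),
\end{align}
where each $\phi_{ab}:\mathbb{R}\to\mathbb{R}\cup\{+\infty\}$ is closed and convex. Infinite values allow speed limits to be included in $F$. A \emph{box} is a product of nonempty closed intervals, which may be points or unbounded.

\begin{lem}\label{lem:clamp}
Let $Q$ and $Q'$ be boxes whose corresponding endpoints are equal or differ by at most $r$. Suppose that $F$ is finite at some point of each, and that $\z$ minimizes $F$ over $Q$. Then $F$ has a minimizer $\z'$ over $Q'$ with $\norm{\z'-\z}_\infty\le r$.
\end{lem}

The proof is in Appendix~\ref{app:1}. The next section removes the current position from the planning problem, so that the problem is always feasible and the lemma always applies.

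\section{Online algorithms}
We first solve a general problem with scalar positions. The D2D problem is then reduced to it, and the worst-link objective is treated last.

\subsection{General problem and its guarantee}
In this subsection every user has a position $\xi_i(t)\in\mathbb{R}$, and $s_i$, $d_i(t)$, $y_j(t)$ are scalars satisfying (\textbf{A1})--(\textbf{A3}). The cost of slot $t$ is
\begin{align}\label{gt}
g_t(\bxi)=\sum_{i,j}\phi_{ijt}(\xi_i-\xi_j),
\end{align}
where the $\phi_{ijt}:\mathbb{R}\to\mathbb{R}$ are arbitrary convex functions known in advance. They need not be smooth or strongly convex.

A \emph{price} $\p$ is a vector indexed by the users, with $p_j=0$ for $j\in\cE$. The planning problem $P_t(\p)$ has the variables $\bxi(t),\dots,\bxi(T)$ and reads
\begin{subequations}\label{plan}
\begin{align}
\min\ \ &\ip{\p}{\bxi(t)}+\sum_{\tau=t}^Tg_\tau(\bxi(\tau))\\
\text{s.t.}\ \ &|\xi_i(\tau+1)-\xi_i(\tau)|\le v+u,\quad i\in\cC,\label{planspeed}\\
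&\xi_j(\tau)=y_j(t),\quad j\in\cE,\ \tau\ge t,\label{pin1}\\
&\xi_i(T_i)=d_i(t),\quad i\in\cC,\ T_i\ge t.\label{pin2}
\end{align}
\end{subequations}
For $t=0$ we add the constraints $\xi_i(0)=s_i$. For $t\ge1$ there is no initial condition, and the past enters the problem only through the price.

\begin{algorithm}
\caption{Price-passing MPC}\label{alg}
\begin{algorithmic}[1]
\State Set $\p(0)=\mathbf{0}$.
\For{$t=0,\dots,T$}
\State Observe $y_j(t)$ and $d_i(t)$.
\State Find a solution $\z^t$ of $P_t(\p(t))$. If $t\ge1$, choose it so that $\norm{\z^t(\tau)-\z^{t-1}(\tau)}_\infty\le u$ for all $\tau\ge t$.\label{line:solve}
\State Move to $\hat\bxi(t)=\z^t(t)$.
\State If $t<T$, let $\p(t+1)$ be a Lagrange multiplier of $P_t(\p(t))$ for the constraints \eqref{planspeed} with $\tau=t$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $p_i(t+1)$ is the multiplier of the upper bound on $\xi_i(t+1)-\xi_i(t)$ minus that of the lower bound. Line~\ref{line:solve} amounts to solving \eqref{plan} with an extra box constraint, which by Lemma~\ref{lem:clamp} does not change the optimal value. The multipliers are those of \eqref{plan} itself.

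\begin{thm}\label{thm:line}
Under (\textbf{A1})--(\textbf{A3}) and for the costs \eqref{gt}, Algorithm~\ref{alg} is well defined, meets every origin and destination constraint, and has speed $v+2u$. Every feasible trajectory $\bxi^\star$ of speed $v$ satisfies
\begin{align}
\sum_{t=0}^Tg_t(\hat\bxi(t))\le\sum_{t=0}^Tg_t(\bxi^\star(t)).
\end{align}
\end{thm}

The proof, given in Appendix~\ref{app:1}, rests on the following observation. When a user has a nonzero price, the old plan moves it by exactly $v+u$ in the direction of that price. Replanning changes this step by at most $u$. The actual step in that direction thus lies between $v$ and $v+2u$. The upper value is the speed of the algorithm. The lower value means that the benchmark cannot outrun the user in the direction of its price, which makes the prices a dual certificate for the offline problem.

\subsection{D2D trajectory problem}
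We run Algorithm~\ref{alg} on several projections of the instance and combine the outputs. For Manhattan mobility take $\ba_1=(1,1)$, $\ba_2=(1,-1)$, $\nu=1/2$ and $\gamma=1$. For Euclidean mobility fix $m\ge2$ and take
\begin{align}
\ba_l&=\Big(\cos\frac{\pi l}{m},\sin\frac{\pi l}{m}\Big),\quad l=1,\dots,m,\nonumber\\
\nu&=\frac2m,\qquad \gamma=\gamma_m:=\frac{2}{m\sin(\pi/(2m))}.
\end{align}
Here $\gamma_3=4/3$, and $\gamma_m\to4/\pi$ as $m\to\infty$. The $l$-th scalar instance has the data $\ip{\ba_l}{\s_i}$, $\ip{\ba_l}{\bd_i(t)}$, $\ip{\ba_l}{\y_j(t)}$ and the cost $\sum_{\{i,j\}}w_{ij}(t)(\xi_i-\xi_j)^2$. If its output is $\hat\bxi^l$, user $i$ moves to
\begin{align}\label{lift}
\x_i(t)=\nu\sum_l\hat\xi_i^l(t)\,\ba_l .
\end{align}
The following is the main result. Its proof is in Appendix~\ref{app:2}.

\begin{thm}\label{thm:plane}
Consider problem \eqref{main} under (\textbf{A1})--(\textbf{A3}), with any number of users and any schedule.
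\begin{itemize}
\item[(i)] For Manhattan mobility, \eqref{lift} is an online algorithm of speed $v+2u$ with $\textbf{Reg}\le0$.
\item[(ii)] For Euclidean mobility, \eqref{lift} is an online algorithm of speed $\gamma_m(v+2u)$ with $\textbf{Reg}\le0$.
\item[(iii)] For either norm, let $\sigma<v+2u$ and $c_1,c_2\ge0$. Every online algorithm of speed $\sigma$, randomized or not, has $\mathbb{E}J>c_1J^\star+c_2$ on some instance with one controlled user, a fixed destination, and weights in $\{0,1\}$.
\end{itemize}
\end{thm}

When $u=v$, the critical speed-up is therefore exactly $3$ for Manhattan mobility. For Euclidean mobility it lies between $3$ and $12/\pi<3.82$. The instances in (iii) lie on a line, so the speed in Theorem~\ref{thm:line} is optimal as well.

The lower bound relies on a handover. Much less speed is needed when the links do not change, as in the two-user setting of \cite{bedi}. The next result is also proved in Appendix~\ref{app:2}.

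\begin{thm}\label{thm:fixed}
In addition to (\textbf{A1})--(\textbf{A3}), let $u\le v$, let the destinations be fixed, and let $w_{ij}(t)=w_{ij}$ up to a common final slot and $w_{ij}(t)=0$ afterwards. There is an online algorithm whose cost in every slot is at most that of every feasible point of \eqref{main}. Its speed is $v$ for Manhattan mobility and $\gamma_mv$ for Euclidean mobility.
\end{thm}

Some speed-up is needed in the Euclidean case even here. Let $u=v=1$, and let one user go from $(2,0)$ to the origin by slot $3$. It is linked until slot $2$ to a peer that stays at $(2,0)$ in slots $0$ and $1$. The peer may next step to $(1,0)$, in which case $J^\star=0$. An algorithm without regret must thus choose $\x(1)=(2,0)$, and unit speed then forces $\x(2)=(1,0)$. If the peer steps to $(2,1)$ instead, the algorithm pays $2$, while the route through $(1.6,0)$ and $(0.8,0.6)$ costs $1.76$.

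The Euclidean upper bounds in this paper also hold when all users and destinations are confined to a closed convex region. It suffices to project the output onto the region, which increases neither step lengths nor link lengths.

\subsection{Worst-link utility}\label{sec:worst}
Applications such as video calls need a minimum rate on every active link. For any utility that decreases with distance, including the non-concave signal strength and capacity models of \cite{bedi}, this leads to the objective
\begin{align}
J_\infty(\x):=\max_{t}\max_{\{i,j\}}\,w_{ij}(t)\norm{\x_i(t)-\x_j(t)}_2 .
\end{align}
In this subsection mobility is Euclidean and $u=v=1$. Let $J_\infty^\star$ be the minimum of $J_\infty$ subject to \eqref{ends}--\eqref{speed}. Let $\rho(\sigma)$ be the infimum of all $\rho$ such that some online algorithm of speed $\sigma$ has $J_\infty\le\rho J_\infty^\star$ on every instance.

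\begin{thm}\label{thm:worst}
Under (\textbf{A1})--(\textbf{A3}), for Euclidean mobility, $u=v=1$ and every $\sigma\ge4$,
\begin{align}
\frac{1}{17(32+6\ln\sigma)^2}\le\rho(\sigma)-1\le\min\Big\{\frac13,\frac{225}{\ln^2\sigma}\Big\}.
\end{align}
The lower bound also holds for randomized algorithms, and for fixed destinations and unit-weight links that are all active during the same slots.
\end{thm}

Optimal plans in the plane can be very sensitive to the data, so Lemma~\ref{lem:clamp} is no longer available. Instead, each user smooths the successive plans made for it. An \emph{$(S,\lambda)$-limiter} is a map $\Phi$ on planar sequences $\y(0),\y(1),\dots$ with the following properties:
\begin{itemize}
\item[(L1)] $\norm{\Phi\y(t)-\Phi\y(t-1)}_2\le S$.
\item[(L2)] If $\norm{\y(s)-\y(t)}_2\le t-s$ for all $s\le t$, then $\Phi\y(t)=\y(t)$.
\item[(L3)] $\norm{\Phi\y(t)-\Phi\y'(t)}_2\le\lambda\max_{s\le t}\norm{\y(s)-\y'(s)}_2$.
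\end{itemize}
By (L3), a limiter is causal.

\begin{lem}\label{lem:limiter}
There is a $(4/3,4/3)$-limiter. For every real $N\ge3$ there is a $(2\Lambda^2,1+9/N^2)$-limiter, where $\Lambda=\lceil5Ne^N\rceil$.
\end{lem}

Lemma~\ref{lem:limiter} and Theorem~\ref{thm:worst} are proved in Appendices~\ref{app:3} and~\ref{app:4}. The lower bound there gives, for each $\sigma$, a range $R$ and two instances. On both, the benchmark keeps every link within $R$, but no algorithm of speed $\sigma$ does so. Taking $U(x)=-\max\{x-R,0\}$ shows that no finite speed can extend Theorem~\ref{thm:plane}(ii) to all concave utilities.

\section{Conclusion and open problems}
With a known schedule and the squared-distance cost, a constant speed-up replaces knowledge of the future in D2D networks of any size. The required speed is exactly $v+2u$ for Manhattan mobility. For the worst-link objective with Euclidean mobility and $u=v$, the loss decays only as the inverse squared logarithm of the speed-up.

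The exact Euclidean thresholds in Theorems~\ref{thm:plane} and~\ref{thm:fixed} are determined here only up to the factor $4/\pi$. Obstacles and noisy position reports are not treated. Algorithm~\ref{alg} also solves convex programs over the whole remaining horizon, and it would be useful to know whether local messages can achieve the same guarantee.

\appendices
\section{Proofs of Lemma~\ref{lem:clamp} and Theorem~\ref{thm:line}}\label{app:1}
\begin{proof}[Proof of Lemma~\ref{lem:clamp}]
Take two vectors $\bxi,\bxi'$ and two indices $a,b$. The differences between coordinates $a$ and $b$ of $\bxi\vee\bxi'$ and of $\bxi\wedge\bxi'$ both lie between $\xi_a-\xi_b$ and $\xi'_a-\xi'_b$, and they have the same sum as these two numbers. Convexity of $\phi_{ab}$ therefore gives
\begin{align}\label{submod}
F(\bxi\vee\bxi')+F(\bxi\wedge\bxi')\le F(\bxi)+F(\bxi').
\end{align}
Moreover, adding $r\one$ to the argument adds the constant $r\ip{\mathbf{c}}{\one}$ to $F$.

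Put $\z^\pm=\z\pm r\one$ and take $\bxi\in Q'$. The condition on the endpoints gives $\bxi\wedge\z^+\in Q'$ and $(\bxi-r\one)\vee\z\in Q$. By optimality of $\z$ we have $F((\bxi-r\one)\vee\z)\ge F(\z)$, and adding $r\one$ yields $F(\bxi\vee\z^+)\ge F(\z^+)$. Since $F(\z^+)$ is finite, \eqref{submod} implies $F(\bxi\wedge\z^+)\le F(\bxi)$. By symmetry, $\bxi\vee\z^-\in Q'$ and $F(\bxi\vee\z^-)\le F(\bxi)$.

Applying both operations maps $Q'$ into the compact set $\{\bxi\in Q':\z^-\le\bxi\le\z^+\}$ without increasing $F$. Being lower semicontinuous, $F$ has a minimizer on this set, and this point minimizes $F$ over $Q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
\emph{The algorithm is well defined.} By (\textbf{A1}) and (\textbf{A2}), $|s_i-d_i(0)|\le(v+u)T_i$. The feasible set of $P_0(\mathbf{0})$ is thus nonempty and compact, so $\z^0$ exists.

Suppose that $\z^t$ solves $P_t(\p(t))$, with $t<T$. The objective is finite and convex and all constraints are linear, so Lagrange multipliers exist \cite[Thm.~28.2]{rock}. Complementary slackness gives
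\begin{align}\label{cs}
p_i(t+1)\big(z_i^t(t+1)-z_i^t(t)\big)=(v+u)\,|p_i(t+1)| .
\end{align}
Further, $\z^t$ remains optimal if the constraints \eqref{planspeed} with $\tau=t$ are dropped and $\ip{\p(t+1)}{\bxi(t+1)-\bxi(t)}$ is added to the objective. This relaxed problem splits into slot $t$ and the later slots, which gives two facts.
\begin{itemize}
\item[(F1)] The vector $\hat\bxi(t)=\z^t(t)$ minimizes $g_t(\bxi)+\ip{\p(t)-\p(t+1)}{\bxi}$ subject to the equality constraints of slot $t$.
\item[(F2)] The tail $(\z^t(\tau))_{\tau>t}$ solves the problem $P_{t+1}(\p(t+1))$ formed with the old data $y_j(t)$ and $d_i(t)$.
\end{itemize}
The objective of $P_{t+1}$ together with \eqref{planspeed} has the form \eqref{F}. The constraints \eqref{pin1}--\eqref{pin2} define a box, whose endpoints change by at most $u$ when the new data arrive. The new problem is feasible, because each controlled user can be placed at $d_i(t+1)$ throughout. By (F2) and Lemma~\ref{lem:clamp}, the required solution $\z^{t+1}$ exists.

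\emph{Constraints and speed.} The equality constraints of slot $t$ in $P_t$ use the true data. They are $\xi_j=y_j(t)$, together with $\xi_i=d_i(T_i)$ if $t=T_i$ and $\xi_i=s_i$ if $t=0$. Hence $\hat\bxi$ meets them all. For $t\ge1$ and $i\in\cC$,
\begin{align}\label{step}
\hat\xi_i(t)-\hat\xi_i(t-1)={}&\big(z_i^{t-1}(t)-z_i^{t-1}(t-1)\big)\nonumber\\
&+\big(z_i^t(t)-z_i^{t-1}(t)\big).
\end{align}
The two terms are at most $v+u$ and $u$ in absolute value, so the speed is at most $v+2u$.

\emph{Cost.} Combining \eqref{cs} and \eqref{step}, we obtain
\begin{align}\label{ahead}
p_i(t)\big(\hat\xi_i(t)-\hat\xi_i(t-1)\big)&\ge v|p_i(t)|\nonumber\\
&\ge p_i(t)\big(\xi_i^\star(t)-\xi_i^\star(t-1)\big).
\end{align}
Set $\p(T+1)=\mathbf{0}$, so that (F1) also holds for $t=T$, and put $\mathbf{e}(t)=\hat\bxi(t)-\bxi^\star(t)$. The vector $\bxi^\star(t)$ satisfies the constraints in (F1). Using (F1) and then summing by parts,
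\begin{align*}
\sum_{t=0}^T\big[g_t(\hat\bxi(t))&-g_t(\bxi^\star(t))\big]\\
&\le\sum_{t=0}^T\ip{\p(t+1)-\p(t)}{\mathbf{e}(t)}\\
&=-\sum_{t=1}^T\ip{\p(t)}{\mathbf{e}(t)-\mathbf{e}(t-1)} .
\end{align*}
The last expression is at most zero by \eqref{ahead}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:plane} and~\ref{thm:fixed}}\label{app:2}
For both norms, and for all $\x\in\mathbb{R}^2$,
\begin{align}\label{frame1}
|\ip{\ba_l}{\x}|\le\norm{\x},\qquad \x=\nu\sum_l\ip{\ba_l}{\x}\ba_l .
\end{align}
In particular, $\norm{\x}_2^2=\nu\sum_l\ip{\ba_l}{\x}^2$. If $\x=\nu\sum_l\xi_l\ba_l$ with arbitrary scalars $\xi_l$, then
\begin{align}\label{frame2}
\norm{\x}\le\gamma\max_l|\xi_l|,\qquad\norm{\x}_2^2\le\nu\sum_l\xi_l^2 .
\end{align}
In the Manhattan case, the first bound is the identity $\frac12(|\xi_1+\xi_2|+|\xi_1-\xi_2|)=\max_l|\xi_l|$. In the Euclidean case, it holds because $\sum_l[-\ba_l,\ba_l]$ is a regular $2m$-gon of side $2$, with circumradius $1/\sin(\pi/(2m))$. The second bound follows by applying the Cauchy--Schwarz inequality to $\norm{\x}_2^2=\nu\sum_l\xi_l\ip{\ba_l}{\x}$.

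\begin{proof}[Proof of Theorem~\ref{thm:plane}]
\emph{Parts (i) and (ii).} Let $\x^\star$ solve \eqref{main}. By \eqref{frame1}, each scalar instance satisfies (\textbf{A1})--(\textbf{A3}), and the projection of $\x^\star$ is feasible for it at speed $v$. Theorem~\ref{thm:line} and \eqref{frame1} show that \eqref{lift} satisfies \eqref{ends} and \eqref{exo}. By \eqref{frame2}, its speed is at most $\gamma(v+2u)$. Using \eqref{frame2} and Theorem~\ref{thm:line} once more,
\begin{align}\label{liftcost}
J(\x)&\le\nu\sum_l\sum_{t,\{i,j\}}w_{ij}(t)\big(\hat\xi_i^l(t)-\hat\xi_j^l(t)\big)^2\\
&\le\nu\sum_l\sum_{t,\{i,j\}}w_{ij}(t)\ip{\ba_l}{\x_i^\star(t)-\x_j^\star(t)}^2=J^\star.\nonumber
\end{align}

\emph{Part (iii).} Put $\Delta=v+2u-\sigma>0$ and $t_0=\lceil2u/v\rceil$, and let $K$ be a large integer. The controlled user starts at the origin and must be back there in slot $2t_0+2$. In slot $t_0$ it is linked to $K$ hot spots at the origin. In slot $t_0+1$ it is linked to $K^2$ peers, which wait at $(v+u,0)$ up to slot $t_0$ and then take one step together. There are no other links.

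In scenario A the peers step to $(v,0)$, and $J^\star=0$. In scenario B they step to $(v+2u,0)$. Then $J^\star\le4u^2K$, because the benchmark can be at $(2u,0)$ in slot $t_0$.

The distribution of $\x(t_0)$ is the same in both scenarios. If $\norm{\x(t_0)}_2\ge\Delta/2$, the algorithm pays at least $K\Delta^2/4$ in A. Otherwise, in B it is at least $\Delta/2$ away from the peers in slot $t_0+1$ and pays at least $K^2\Delta^2/4$. One of these events has probability at least $1/2$. Hence $\mathbb{E}J\ge K\Delta^2/8$ in A or $\mathbb{E}J\ge K^2\Delta^2/8$ in B. For large $K$, each of these exceeds the corresponding value of $c_1J^\star+c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
In each scalar instance, let $Q_t$ be the box given by $\xi_j=y_j(t)$ for $j\in\cE$ and
\[
|\xi_i-s_i|\le vt,\qquad|\xi_i-d_i|\le v|T_i-t|,\qquad i\in\cC .
\]
It contains the projected slot-$t$ positions of every feasible point of \eqref{main}, and it enforces the origin and destination constraints. Its endpoints move by at most $v$ per slot. By Lemma~\ref{lem:clamp}, we can choose online a minimizer $\hat\bxi(t)$ of $\sum_{\{i,j\}}w_{ij}(\xi_i-\xi_j)^2$ over $Q_t$ with $\|\hat\bxi(t)-\hat\bxi(t-1)\|_\infty\le v$. Combine these by \eqref{lift}. The speed is at most $\gamma v$, and the computation \eqref{liftcost} now applies to each slot separately.
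\end{proof}

\section{Proof of Lemma~\ref{lem:limiter}}\label{app:3}
All norms in this appendix and the next are Euclidean.

\emph{The first limiter.} For a scalar input $y$, put $\xi(0)=y(0)$ and let $\xi(t)$ be the median of $\xi(t-1)-1$, $y(t)$ and $\xi(t-1)+1$. This map satisfies (L1) and (L3) with $S=\lambda=1$, since the median is nonexpansive in the maximum norm. Under the hypothesis of (L2), induction on $s$ gives $|\xi(s)-y(t)|\le t-s$, so (L2) holds as well. Apply this map to $m=3$ projections and combine the outputs as in \eqref{lift}. By \eqref{frame1} and \eqref{frame2}, the result is a $(4/3,4/3)$-limiter.

The second limiter interpolates between moving averages of very different lengths. It is built in four steps.

\emph{Step 1: blending two points.} Let $\omega=\pi/(2N)$. For $R>0$, define $\theta(r)=\sin^2(\omega\ln(r/R))$ on $[R,Re^N]$, with $\theta=0$ to the left of this interval and $\theta=1$ to the right. For $c\ge0$ put
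\[
\Psi_{R,c}(\ba,\ba')=\ba+\theta\big(\max\{\norm{\ba'-\ba},c\}\big)(\ba'-\ba).
\]
Since $r\theta'(r)\le\omega$, this map is $\omega$-Lipschitz in $c$. We claim that it is also Lipschitz in $(\ba,\ba')$, for the maximum of the two norms, with constant
\[
\lambda_0=\sqrt{1+4\omega^2}.
\]

The map is locally Lipschitz, so it suffices to bound its differential almost everywhere. The differential is $(I-B)\,d\ba+B\,d\ba'$ with $B=\theta I+g\Pi$, where $\Pi$ is the orthogonal projection onto the line spanned by $\ba'-\ba$. Either $g=0$, or $0<\theta<1$ and $g=2\omega\sqrt{\theta(1-\theta)}$. As $B$ is symmetric, we must bound $\norm{(I-B)\bn}+\norm{B\bn}$ for unit vectors $\bn$. This sum equals $1$ if $g=0$. Otherwise, by the Cauchy--Schwarz inequality, its square is at most
\[
\frac{\norm{(I-B)\bn}^2}{1-\theta}+\frac{\norm{B\bn}^2}{\theta}
=1+\frac{g^2\norm{\Pi\bn}^2}{\theta(1-\theta)}\le1+4\omega^2 .
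\]
This proves the claim.

\emph{Step 2: choosing a scale.} Extend the input by $\y(s)=\y(0)$ for $s<0$. Put $\kappa=2\Lambda^2$ and
\begin{align*}
\beta(t)=\max_{s\le s'\le t}\min\big\{&\kappa(t-s'+1),\\
&\norm{\y(s')-\y(s)}-2(t-s)\big\}.
\end{align*}
The pair $s=s'=t$ shows that $\beta(t)\ge0$. When $t$ increases by one, each existing term changes by at most $\kappa$ and each new term is at most $\kappa$. Hence
\begin{align}\label{b1}
|\beta(t)-\beta(t-1)|\le\kappa .
\end{align}
By definition, if $\beta(t)\le b<\kappa(t-s'+1)$ and $s\le s'\le t$, then
\begin{align}\label{b2}
\norm{\y(s')-\y(s)}\le b+2(t-s).
\end{align}

\emph{Step 3: the limiter.} For $k\ge0$ let $h_k=\Lambda^k$ and
\[
\A_k(t)=\frac1{h_k}\sum_{r=h_k-1}^{2h_k-2}\y(t-r),
\]
so that $\A_0(t)=\y(t)$. Let $I_0=[0,h_2]$, and let $I_k=[h_{k+1},h_{k+2}]$ for $k\ge1$. For $b\ge\beta(t)$ with $b\in I_k$, define
\[
G(t,b)=\Psi_{5h_{k+1},\,b/N}\big(\A_k(t),\A_{k+1}(t)\big).
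\]
Since $b<\kappa h_k$, inequality \eqref{b2} applies to any two of the samples in these averages. It gives $\norm{\A_{k+1}(t)-\A_k(t)}\le b+4h_{k+1}$.

If $b$ is the left endpoint of $I_k$, this distance and $b/N$ are both at most $5h_{k+1}$, so $G(t,b)=\A_k(t)$. If $b$ is the right endpoint, then $b/N\ge5h_{k+1}e^N$, so $G(t,b)=\A_{k+1}(t)$. The definitions thus agree where two intervals meet. By Step~1, $G(t,\cdot)$ is $(\omega/N)$-Lipschitz on $[\beta(t),\infty)$. We set
\[
\Phi\y(t)=G(t,\beta(t)).
\]

\emph{Step 4: the three properties.} Under the hypothesis of (L2), $\norm{\y(s')-\y(s)}\le2(t-s)$ for all $s\le s'\le t$. Then $\beta(t)=0$ and $\Phi\y(t)=\A_0(t)=\y(t)$.

For (L3), let two inputs differ by at most $\Delta$ up to slot $t$. Their scales $\beta(t)$ and $\beta'(t)$ differ by at most $2\Delta$, and their averages differ by at most $\Delta$. Comparing the two functions $G$ at $b=\max\{\beta(t),\beta'(t)\}$, we get
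\[
\norm{\Phi\y(t)-\Phi\y'(t)}\le\Big(\lambda_0+\frac{2\omega}{N}\Big)\Delta .
\]
The factor is at most $1+(\pi^2/2+\pi)/N^2\le1+9/N^2$.

For (L1), let $b=\max\{\beta(t-1),\beta(t)\}$ lie in $I_k$. For $l\in\{k,k+1\}$,
\[
\A_l(t)-\A_l(t-1)=\frac{\y(t-h_l+1)-\y(t-2h_l+1)}{h_l}.
\]
By \eqref{b2}, this vector has norm at most $(b+4h_l)/h_l\le\Lambda^2+4$. Comparing $G(t,\cdot)$ and $G(t-1,\cdot)$ at $b$ and using \eqref{b1},
\[
\norm{\Phi\y(t)-\Phi\y(t-1)}\le\lambda_0(\Lambda^2+4)+\frac{\pi\Lambda^2}{N^2}\le2\Lambda^2 .
\]
The last step uses $\lambda_0<1.45$, $\pi/N^2<0.35$ and $\Lambda>300$. \qed

\section{Proof of Theorem~\ref{thm:worst}}\label{app:4}
\subsection{Upper bound}
In slot $s$, compute a plan $\z^s$ for all slots $0,\dots,T$. It minimizes $J_\infty$ subject to \eqref{ends}--\eqref{speed}, except that the constraints involving unknown data are relaxed to
\begin{align*}
\norm{\z_j^s(t)-\y_j(s)}&\le t-s,&&j\in\cE,\ t>s,\\
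\norm{\z_i^s(T_i)-\bd_i(s)}&\le T_i-s,&&i\in\cC,\ T_i>s.
\end{align*}
The feasible set is compact, and by (\textbf{A1}) it contains the offline optimum. Hence $J_\infty(\z^s)\le J_\infty^\star$.

Let $\Phi$ be an $(S,\lambda)$-limiter. For each user $i$ and slot $t$, consider the sequence $\mathbf{q}_{i,t}(s)=\z_i^s(t)/2$, indexed by the planning time $s$. Put
\[
\x_i(t)=2\,\Phi\mathbf{q}_{i,t}(t).
\]
This uses only the plans made up to slot $t$.

Suppose that \eqref{ends} or \eqref{exo} prescribes the position of user $i$ in slot $t$. Then $\z_i^t(t)$ is the prescribed point, and $\norm{\z_i^s(t)-\z_i^t(t)}\le2(t-s)$ for $s\le t$. By (L2), $\x_i(t)$ is the prescribed point. Next, (L3) gives
\[
w_{ij}(t)\norm{\x_i(t)-\x_j(t)}\le\lambda\max_{s\le t}J_\infty(\z^s)\le\lambda J_\infty^\star .
\]
For $i\in\cC$, the sequences $\mathbf{q}_{i,t}$ and $\mathbf{q}_{i,t-1}$ differ by at most $1/2$. By (L3), $\x_i(t)$ is within $\lambda$ of $2\Phi\mathbf{q}_{i,t-1}(t)$, which by (L1) is within $2S$ of $\x_i(t-1)$. The speed is thus at most $\lambda+2S$.

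The first limiter of Lemma~\ref{lem:limiter} gives speed $4$ and ratio $4/3$. This settles the case $4\le\sigma\le e^{15}$, in which $225/\ln^2\sigma\ge1$. For larger $\sigma$, use the second limiter with $N=(\ln\sigma)/5\ge3$. The speed is at most $2+4\Lambda^2\le102N^2e^{2N}\le e^{5N}=\sigma$, and the ratio is $1+225/\ln^2\sigma$.

\subsection{Lower bound}
Identify the plane with $\mathbb{C}$ and let $\zeta=1+\ii$. Let $n$ be the least multiple of $8$ that is at least $\max\{32,4\log_2\sigma\}$. Then $2^{n/4}\ge\max\{8n,\sigma\}$, and so
\begin{align}\label{nchoice}
\zeta^n=2^{n/2}\ge8n\sigma,\qquad n\le32+6\ln\sigma .
\end{align}
Put $\eta=1/(2n)$ and let $M$ be a large integer.

\emph{The network.} A \emph{cable} of nominal length $L$ is a path of $\lceil L\rceil$ unit-weight links whose interior nodes are additional controlled users. Take an exogenous user $X_0$, controlled users $X_1,\dots,X_n$, and hot spots at $2M\zeta^l$ for $1\le l\le n$. Cables of nominal length $M|\zeta|^l$ join $X_l$ to $X_{l+1}$ for $0\le l<n$, and $X_l$ to the $l$-th hot spot for $1\le l\le n$. We write the positions as
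\[
X_l=M\zeta^l(1+r_l+\ii\psi_l),\qquad r_l,\psi_l\in\mathbb{R}.
\]
Add the mirror image of this spiral in the real axis. Its nodes are $X'_l=M\bar\zeta^{\,l}(1+r'_l-\ii\psi'_l)$, and its last node is the same user as $X_n$. Thus $\psi'_n=-\psi_n$.

Let $t_0=M2^{n/2}$. All links are active in slots $0,\dots,t_0+M$. The users $X_l$ and $X'_l$ with $l\ge1$ start at $M\zeta^l$ and $M\bar\zeta^{\,l}$, and the interior nodes of each cable start equally spaced between its ends. Every controlled user must be back at its origin in slot $2(t_0+M)$.

Up to slot $t_0$, the users $X_0$ and $X'_0$ wait at $r_0=r'_0=0$ and $\psi_0=\psi'_0=\eta$. In scenario A, $\psi_0$ then decreases linearly to $-\eta$ over $M$ slots, which takes speed $2\eta\le1$. In scenario B, $\psi'_0$ does so instead.

\emph{The benchmark.} By symmetry it suffices to consider A. For $l\ge1$ keep $r_l=r'_l=0$, $\psi_l=\psi$ and $\psi'_l=-\psi$. Let $\psi$ decrease linearly from $0$ to $-\eta$ during the first $t_0$ slots and then stay constant. Keep the interior nodes equally spaced, and retrace all paths after slot $t_0+M$. No user exceeds unit speed.

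The cable from $X_0$ to $X_1$ is stretched, relative to its nominal length, by the factor $|-\psi_1+\ii(1+\psi_1-\psi_0)|$. This is at most $\sqrt{1+\eta^2}$, because $0\le\psi_0-\psi_1\le2\eta$. The same holds for its mirror image. Every other cable is stretched by $\sqrt{1+\psi^2}$. Hence, in both scenarios,
\begin{align}\label{optinf}
J_\infty^\star\le\sqrt{1+\eta^2}\le1+\frac{1}{8n^2}.
\end{align}

\emph{The online algorithm.} Given its cost $J_\infty$, define $\epsilon$ by $1+\epsilon=(1+1/M)J_\infty$. Every nominal length is at least $M$, so in slot $t_0+M$ the ends of each cable are at most $1+\epsilon$ nominal lengths apart. The cable to the $l$-th hot spot gives $1-r_l\le1+\epsilon$. The imaginary part of $(X_{l+1}-X_l)/(M\zeta^l)$ gives
\[
1+r_{l+1}+\psi_{l+1}-\psi_l\le1+\epsilon .
\]
Together these imply $\psi_{l+1}\le\psi_l+2\epsilon$. Summing along both spirals,
\[
-\psi'_0-2n\epsilon\le\psi_n\le\psi_0+2n\epsilon .
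\]
Thus $\psi_n\le-\eta+2n\epsilon_A$ in scenario A, and $\psi_n\ge\eta-2n\epsilon_B$ in scenario B.

Fix the random choices of the algorithm, if any. The position of $X_n$ in slot $t_0$ is then the same in both scenarios, so its two positions in slot $t_0+M$ are at most $2\sigma M$ apart. Since $\operatorname{Im}X_n=M2^{n/2}\psi_n$, it follows from \eqref{nchoice} that
\[
2\eta-2n(\epsilon_A+\epsilon_B)\le2\sigma2^{-n/2}\le\frac1{4n}.
\]
Hence $(\epsilon_A+\epsilon_B)/2\ge3/(16n^2)$, and in one of the scenarios $\mathbb{E}\epsilon\ge3/(16n^2)$. Comparing with \eqref{optinf} and letting $M\to\infty$, we obtain
\[
\rho(\sigma)\ge\frac{16n^2+3}{16n^2+2}\ge1+\frac1{17n^2}.
\]
The bound on $n$ in \eqref{nchoice} completes the proof. \qed

\end{document}
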